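# Deflated Coded Federated Learning with Near-Optimal Convergence Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded federated learning, each client sends the server a noisy random projection of its data once, so that training depends less on stragglers. For linear regression, Sun et al. stated an $O(R^{-1/2})$ bound on the optimality gap after $R$ epochs. We keep their coded data and per-epoch client workload, and propose *deflated coded federated learning* (DCFL). Suppose that there are $n$ clients, $d$ features and $c<16d$ coded samples with noise level $\sigma$. After $t\propto R$ passes over the data, the gap of DCFL is
$$
\tilde O\left(\frac{\phi^2}{t^2}\min\Big\{\frac{\zeta}{t},\ \frac{\zeta}{c}+n\sigma^2\sqrt{\frac dc}\Big\}\right),
$$
where $\zeta$ bounds the squared Frobenius norm of the data and $\phi$ bounds the norm of a minimizer. For $c\ll d$, the noise term is smaller by a factor $\sqrt{d/c}$ than the one given by known guarantees for sketch-based preconditioning. We also prove a lower bound for all randomized protocols that combine the coded data with client gradients. For scalar labels, $c\le d/8$ and batches that are a constant fraction of the local data, the two bounds agree up to logarithmic factors at every noise level, until $t$ is nearly $d$.

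## I. Introduction

Much of the data used in machine learning is produced on edge devices whose owners do not wish to disclose it. Federated learning (FL) [1] leaves the data in place and exchanges only models and gradients with a server. Its speed is then limited by stragglers, the clients that compute slowly or lose their uploads.

Coded federated learning (CFL) [2], [3] addresses this problem by giving the server random linear combinations of the local data before training. Sun et al. [4] added Gaussian noise to these combinations for privacy. They called the resulting method stochastic coded federated learning (SCFL), and their main theorem bounds its optimality gap after $R$ epochs by
$$
\sqrt{4\phi^2\rho/R}+2\phi^2\zeta/R, \tag{1}
$$
where the variance bound $\rho$ grows with the noise level. Local steps were added in [5]. Adaptive CFL [6] uses a different code and states an $O(1/R)$ bound under strong convexity. All of these methods average a coded gradient with the client gradients. The schemes in [7] recover exact gradients, but require the clients to exchange protected copies of their data.

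A random projection can also serve as a preconditioner [8], [9], and iterative Hessian mixing [10] does this with noisy projections. The guarantee in [10] needs $c\gtrsim d$. The guarantees in [9] allow $c\ll d$, but the noise then enters through a term $n\sigma^2d/c$, as explained in Section V. Lower bounds for least squares are known for algorithms that use matrix-vector products [11]–[13]. They do not cover a server that also holds coded data. The best convergence rate at a given noise level has therefore remained unknown.

In this paper, we show that the noise enters the optimal rate through $n\sigma^2\sqrt{d/c}$. This is the level at which an eigenvalue of the data becomes detectable in the coded samples [14]. When $c\ll d$, it lies far below the level $n\sigma^2 d/c$ needed to estimate the corresponding eigenvector [15]. DCFL does not estimate these eigenvectors. It uses the coded samples as search directions, and removes the large curvature of the loss by solving a small problem in their span (Theorem 1). For the lower bound (Theorem 2), we construct datasets whose coded samples can be generated before the hard part of the data is examined.

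## II. System Model

### A. Federated Learning for Linear Regression

We use the setting of [4]. Client $i\in\{1,\dots,n\}$ holds $X^{(i)}\in\mathbb R^{l_i\times d}$ and $Y^{(i)}\in\mathbb R^{l_i\times o}$. Stacking these matrices gives $X$ and $Y$. The objective is
$$
f(W)=\tfrac12\|XW-Y\|_F^2,\qquad W\in\mathbb R^{d\times o}.
$$
Write $H=X^\top X$. If a protocol returns $\widehat W$ after $R$ epochs, its optimality gap is $\mathcal G(R)=\mathbb E f(\widehat W)-\min f$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $C$ denotes an absolute constant that may change between occurrences. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. Arithmetic is exact.

### B. Computation and Communication Models

An epoch lasts for time $T$, and the downlink is reliable. In one epoch, client $i$ can process $b_i$ samples and attempt to upload one $d\times o$ matrix. The upload arrives with probability $p_i>0$, independently of everything else. Define
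$$
\tau=\max_i\Big(\Big\lceil\frac{l_i}{b_i}\Big\rceil+\Big\lceil\frac{\ln(2n)}{p_i}\Big\rceil\Big),\qquad t=\Big\lfloor \frac R\tau\Big\rfloor,\qquad p_{\min}=\min_ip_i .
$$

## III. Deflated Coded Federated Learning

### A. Coded Data Preparation

The code is that of [4]. Client $i$ draws standard Gaussian matrices $G_i\in\mathbb R^{c\times l_i}$ and $N_i\in\mathbb R^{c\times d}$, and the server obtains
$$
\tilde X=\sum_i\big(G_iX^{(i)}+\sigma N_i\big),\qquad \tilde Y=\sum_iG_iY^{(i)}.
$$
With $s^2=n\sigma^2$, the rows of $\tilde X$ are independent $\mathcal N(0,H+s^2I)$ vectors. DCFL does not use $\tilde Y$, but our lower bound allows its use.

Given a bound $\zeta\ge\|X\|_F^2$, set
$$
\delta=s^2\sqrt{\frac dc}+\begin{cases}\zeta/c,&c<16d,\\ \zeta e^{-d/6},&c\ge16d,\end{cases}
\qquad \lambda=16\delta .
$$
The server forms a matrix $D$ of search directions and a preconditioner $P$. If $c<16d$, these are
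$$
D=\frac{\tilde X^\top}{\lambda\sqrt c},\qquad P=\frac{10}{\lambda^2}K^2+100I_c,\qquad\text{where } K=\frac{\tilde X\tilde X^\top-s^2dI_c}{c}.
$$
If $c\ge16d$, they are
$$
D=\frac{I_d}{\sqrt\lambda},\qquad P=\frac4\lambda\Big(\frac{\tilde X^\top\tilde X}{c}-s^2I_d\Big)+2I_d .
$$
The second choice is ordinary preconditioning combined with the make-up term of [4]. The first subtracts the noise from the $c\times c$ Gram matrix, a device also used in high-dimensional principal component analysis [16].

### B. Deflated Gradient Computation

Epochs are grouped into frames of length $\tau$. At the start of a frame, the server broadcasts a model $W$. Client $i$ accumulates its local gradient over $\lceil l_i/b_i\rceil$ batches and then tries to upload it in every remaining epoch. All of its attempts fail with probability at most $1/(2n)$. Each frame therefore delivers $\nabla f(W)$ with probability at least $1/2$. An unsuccessful frame is repeated.

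For an integer $J\ge0$ and a model $U$, define
$$
V^0=0,\qquad V^{i+1}=V^i-P^{-1}\big(D^\top\nabla f(U+DV^i)+V^i\big),\qquad \Phi(U)=U+DV^J. \tag{2}
$$
This recursion approximately minimizes $f(U+DV)+\frac12\|V\|_F^2$ over $V$. Eliminating a subspace in this way is the idea of deflation [17] and variable projection [18], and sketched inner solvers appear in [19]. What we add is that $P$ can be built from noisy data at the scale $\delta$.

The map $U\mapsto\nabla f(\Phi(U))$ is affine, and one evaluation takes $J+1$ successful frames. Starting at $U_0=0$, the server runs
$$
k=\Big\lfloor \frac{t}{4(J+1)}\Big\rfloor-2
$$
conjugate gradient (CG) steps on the linear system $\nabla f(\Phi(U))=0$, stopping early if the residual vanishes. It then computes $W=\Phi(U_k)$ and $\nabla f(W)$. The whole procedure needs at most $(k+2)(J+1)\le t/4$ successful frames.

The server returns $W$ if $f(W)\le f(0)$. It can test this because
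$$
f(W)-f(0)=\tfrac12\langle W,\nabla f(W)+\nabla f(0)\rangle.
$$
It returns $0$ if the test fails, if $k<1$, if a step is undefined, or if time runs out.

## IV. Theoretical Analysis

### A. Convergence Analysis

We need one assumption. In particular, we do not assume bounded iterates or residuals.

**Assumption 1.** We have $\|X\|_F^2\le\zeta$, and $f$ has a minimizer $W^*$ with $\|W^*\|_F\le\phi$.

Lemma 1 gives two properties of the coded data. Lemma 2 uses them to show that CG runs on a quadratic whose curvature is $O(\delta)$.

**Lemma 1.** With probability at least $1-C(\delta/\zeta)^3$,

- (a) $P/280\preceq D^\top HD+I\preceq P$, and
- (b) $\min_v\big\{\|X(u+Dv)\|^2+\|v\|^2\big\}\le24\lambda\|u\|^2$ for every $u\in\mathbb R^d$.

*Proof.* See Appendix A. ∎

Let $J_0=\lceil280\ln(2+\zeta/\delta)\rceil$. If $c<16d$, then $J_0=O(\ln 3c)$.

**Lemma 2.** Suppose that (a) and (b) hold and $J=J_0$. Then there is a matrix $0\preceq\widetilde H\preceq25\lambda I$ such that, for all $U$,
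$$
\nabla f(\Phi(U))=\widetilde H(U-W^*),\qquad
f(\Phi(U))-f(W^*)\le\tfrac12\big\langle U-W^*,\widetilde H(U-W^*)\big\rangle .
$$

*Proof.* Put $F=XD$, $\mathcal H=F^\top F+I$ and $\Theta=\mathcal H^{1/2}P^{-1}\mathcal H^{1/2}$. By (a), $I/280\preceq\Theta\preceq I$. The recursion (2) reads
$$
V^{i+1}=V^i-P^{-1}\big(\mathcal HV^i-F^\top(Y-XU)\big).
$$
Hence $V^J=QF^\top(Y-XU)$, where
$$
Q=\mathcal H^{-1/2}\big(I-(I-\Theta)^J\big)\mathcal H^{-1/2},\qquad (1-e^{-J/280})\mathcal H^{-1}\preceq Q\preceq\mathcal H^{-1}.
$$
Let $E=I-FQF^\top$ and $E_\infty=I-F\mathcal H^{-1}F^\top$. Then $Y-X\Phi(U)=E(Y-XU)$, and
$$
0\preceq E_\infty\preceq E\preceq I,\qquad E\preceq E_\infty+e^{-J/280}I .
$$
The minimum in (b) equals $u^\top X^\top E_\infty Xu$. The matrix $\widetilde H=X^\top EX$ therefore has norm at most $24\lambda+e^{-J_0/280}\zeta\le25\lambda$.

The optimal residual $Y-XW^*$ is annihilated by $X^\top$, and so $E$ fixes it. It follows that
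$$
X(\Phi(U)-W^*)=EX(U-W^*).
$$
Multiplying by $X^\top$ gives the first claim. Taking squared norms and using $E^2\preceq E$ gives the second. ∎

We can now state the convergence guarantee.

**Theorem 1.** Let Assumption 1 hold and $t\ge16(J_0+1)$. Run DCFL with $J=J_0$ if $J_0^2\delta\le\zeta/t$, and with $J=0$ otherwise. Then
$$
\mathcal G(R)\le C\,\frac{\phi^2}{t^2}\min\Big\{\frac\zeta t,\ J_0^2\,\delta\Big\}. \tag{3}
$$
With $J=0$, the bound $\mathcal G(R)\le C\zeta\phi^2/t^3$ holds for every $t\ge1$.

*Proof.* The returned model always has error at most $f(0)-f(W^*)\le\zeta\phi^2/2$. This settles the case $t<16$. We may thus assume $t\ge16(J+1)$, which gives $k\ge t/(16(J+1))$. By Hoeffding's inequality, time runs out with probability at most $e^{-t/8}$.

For $J=0$, the two displayed relations of Lemma 2 hold with $\widetilde H=H$. Whenever they hold, the optimality of CG over its Krylov space gives
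$$
f(\Phi(U_k))-f(W^*)\le\frac{\phi^2}{2}\max_{x\in\operatorname{spec}\widetilde H}x\,\pi(x)^2 \tag{4}
$$
for every polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$. We use
$$
\pi_{a,\Lambda}(x)=\frac{(-1)^a\,T_{2a+1}(\sqrt{x/\Lambda})}{(2a+1)\sqrt{x/\Lambda}},
$$
where $T_{2a+1}$ is the Chebyshev polynomial. It has degree $a$, equals $1$ at $0$, and satisfies $x\,\pi_{a,\Lambda}(x)^2\le\Lambda/(2a+1)^2$ on $[0,\Lambda]$.

*Case $J=0$.* This is the classical treatment of outlying eigenvalues [20]. Let $a=\lfloor k/2\rfloor$ and $\Lambda=\zeta/(a+1)$. At most $a$ eigenvalues $x_i$ of $H$ exceed $\Lambda$. Choosing $\pi(x)=\pi_{a,\Lambda}(x)\prod_i(1-x/x_i)$ bounds (4) by $\zeta\phi^2/k^3$. Running out of time contributes at most $e^{-t/8}\zeta\phi^2\le C\zeta\phi^2/t^3$.

*Case $J=J_0$.* On the event of Lemma 1, choosing $\pi=\pi_{k,25\lambda}$ bounds (4) by $CJ_0^2\delta\phi^2/t^2$. In this case $t\le\zeta/\delta$, so the complement of that event contributes at most
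$$
C(\delta/\zeta)^3\zeta\phi^2\le C\delta\phi^2/t^2 .
$$
Finally, $e^{-t/16}\le e^{-J_0}\le\delta/\zeta$. Running out of time therefore contributes at most $e^{-t/16}\delta\phi^2\le C\delta\phi^2/t^2$. ∎

**Remark 1.** A gap $\varepsilon\le\zeta\phi^2$ is reached in training time
$$
O\Big(T\tau\min\Big\{(\zeta\phi^2/\varepsilon)^{1/3},\ J_0\big(1+\sqrt{\delta\phi^2/\varepsilon}\big)\Big\}\Big).
$$
The time obtained from (1) grows as $\varepsilon^{-2}$.

**Remark 2.** The algorithm of [4] has to be changed even to obtain convergence. The proof of (1), like that in [6], treats the coded gradient as unbiased given the current model. The code is drawn only once, however, and the model depends on it.

For example, take one client that never straggles, full batches, the scalar data $X=Y=1$, and $\sigma>0$. The SCFL gradient is $\alpha(W-1)+\xi$ in every epoch, where
$$
\alpha=\tfrac12\big(1+\|\tilde X\|^2/c-\sigma^2\big),\qquad \xi=\tfrac12\big(\sigma\tilde X^\top N_1/c-\sigma^2\big).
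$$
Here $\xi\ne0$ almost surely, and $\alpha>0$ with positive probability. On that event, step sizes of order $r^{-1/2}$ in epoch $r$ drive the iterates and their averages to $1-\xi/\alpha\neq1$. If bounded iterates are enforced by projection onto $[-\phi,\phi]$ with $\phi>1$, the limit still differs from $1$. By Fatou's lemma, the gap does not tend to zero.

### B. Optimality Analysis

We next show that (3) cannot be improved by more than logarithmic factors in the following class of protocols.

**Definition 1.** In a *gradient protocol*, every upload of client $i$ has the form $X^{(i)\top}S(X^{(i)}W-Y^{(i)})$ with $S$ diagonal. The server chooses $S$, $W$ and its final output as arbitrary measurable functions of $(\tilde X,\tilde Y)$, the uploads received so far, and a random seed.

SCFL and DCFL are gradient protocols. There is no limit on the computation of the server. Let $\bar t=\lceil p_{\min}R\rceil$ and $\ell=\ln(3cd)$.

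The first lemma concerns algorithms without coded data. Its proof combines Gaussian conditioning [11], [13] with a comparison of two degrees of freedom, as in [21]. We need the exponentially small probability that it provides.

**Lemma 3.** Let $A_0\in\mathbb R^{(h-j)\times h}$ be standard Gaussian, with $1\le j\le h/8$. A randomized algorithm adaptively requests at most $q-1$ products $A_0v$ and at most $q'$ products $A_0^\top u$, and returns $z\in\mathbb R^h$. If $qj\le h/4$ and $q+q'\le3h/8$, then the event
$$
z_1\ne0,\qquad\|A_0z\|^2\le e^{-21}jz_1^2 \tag{5}
$$
has probability at most $e^{-4j}$.

*Proof.* See Appendix B. ∎

The second lemma embeds a matrix $A$ with $h$ columns into $d$ dimensions and supplies its coded data. The embedding consists of matrices $B\in\mathbb R^{h\times d}$ and $X_0$ such that, for some square matrix $\Psi$,
$$
X_0=\Psi AB,\qquad \tfrac12I\preceq BB^\top\preceq\tfrac32I,\qquad\tfrac12I\preceq\Psi^\top\Psi\preceq3I. \tag{6}
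$$

**Lemma 4.** Let $\beta=10^{-3}$, $200\le h\le\beta^2\min\{c,d\}$ and $0<\mu\le\beta s^2\sqrt{d/c}$. There is a list of at most $e^{C\ell^2}$ randomized procedures with the following properties.

- (a) Each procedure draws $Z\in\mathbb R^{c\times d}$ and a seed without access to $A$. The seed and $A$ determine $B$ and $X_0$. The product of a vector with $B$, $X_0$ or their transposes can be computed exactly from $C\ell^2$ products with $A$ and $A^\top$.
- (b) For every $A$ with $\|A\|^2\le\mu$, one of the procedures produces $(B,X_0,Z)$ within total variation distance $1/10$ of an *ideal* triple. A triple is ideal if it satisfies (6) and, given $(B,X_0)$, the rows of $Z$ are independent $\mathcal N(0,X_0^\top X_0+s^2I)$ vectors.

*Proof.* See Appendix C. ∎

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $o=1$ and $1\le\bar t\le d/(C\ell^4)$, and suppose that a client with $p_i=p_{\min}$ has $l_i\ge d$. For every gradient protocol, some dataset satisfying Assumption 1 has
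$$
\mathcal G(R)\ge\frac{\phi^2}{C\ell^8\,\bar t^{\,2}}\min\Big\{\frac\zeta{\bar t},\ s^2\sqrt{\frac dc}+\frac\zeta c\,\mathbf 1\{c\le d/8\}\Big\}. \tag{7}
$$

*Proof.* *Hard datasets.* Let $j\ge200$, $8j\le h\le d$ and $0<\mu\le\zeta/(6h)$. Take $A_0$ as in Lemma 3, and set
$$
A=\sqrt{\mu/(9h)}\,A_0,\qquad a=\phi\sqrt{j/(8h)}.
$$
For $(B,X_0)$ satisfying (6), give the client named in the theorem the data
$$
X=\begin{pmatrix}\sqrt\mu\,e_1^\top B\\X_0\end{pmatrix},\qquad Y=\begin{pmatrix}\sqrt\mu\,a\\0\end{pmatrix}.
$$
All other samples in the system are zero. The coded data then have the form
$$
\tilde X=\sqrt\mu\,g\,e_1^\top B+Z,\qquad\tilde Y=\sqrt\mu\,a\,g, \tag{8}
$$
where $(B,X_0,Z)$ is ideal and $g\sim\mathcal N(0,I_c)$ is independent of it.

Let $\Pi$ project onto $\ker A_0$. Let $\mathcal E$ be the event that $\|A_0\|\le3\sqrt h$ and $\|\Pi e_1\|^2\ge j/(4h)$. The variable $\|\Pi e_1\|^2$ has the law of $\chi_j^2/(\chi_j^2+\chi_{h-j}^2)$. Chebyshev's inequality and (F1) in the Appendix thus give
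$$
\Pr(\mathcal E)\ge1-8/j-2/h-2e^{-h/2}\ge0.9 .
$$
On $\mathcal E$, we have $\|A\|^2\le\mu$ and $\|X\|_F^2\le\frac32\mu+\frac92h\mu\le\zeta$. Moreover,
$$
w^*=B^\top(BB^\top)^{-1}\frac{a\,\Pi e_1}{\|\Pi e_1\|^2}
$$
satisfies $f(w^*)=0$ and $\|w^*\|^2\le8a^2h/j=\phi^2$. Assumption 1 therefore holds on $\mathcal E$.

*Reduction.* For any $w$ and $z=Bw$, (6) gives
$$
f(w)\ge\frac\mu2(z_1-a)^2+\frac{\mu}{36h}\|A_0z\|^2 .
$$
Define
$$
\varepsilon_*=\frac{e^{-21}\mu a^2j}{144h}=\frac{e^{-21}}{1152}\,\frac{\mu\phi^2j^2}{h^2}.
$$
If $f(w)\le\varepsilon_*$, then $z_1\ge a/2$ and (5) holds.

Suppose that a protocol has gap at most $\varepsilon_*/2$ on every dataset satisfying Assumption 1. By Markov's inequality, on each hard dataset with $A_0\in\mathcal E$ its output has $f(w)\le\varepsilon_*$ with probability at least $1/2$. Stop the protocol if more than $10\bar t$ uploads arrive from the client holding the data. This has probability at most $1/10$. Each upload can be computed from one product with $X$ and one with $X^\top$. We obtain a contradiction with Lemma 3 for two choices of parameters.

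*The term $\zeta/c$.* Let $c\le d/8$. Choose
$$
h=4c+9000\bar t,\quad j=\Big\lfloor\frac h{44\bar t}\Big\rfloor,\quad\mu=\frac\zeta{6h},\quad B=[I_h\ \ 0],\quad\Psi=I.
$$
The hypothesis on $\bar t$ ensures $h\le d$. An algorithm can draw the coding matrices itself and form $Z$ with $c$ products by $A^\top$. It then runs the protocol and returns $Bw$. Lemma 3 applies with $q=11\bar t$ and $q'=10\bar t+c$. Yet (5) holds with probability at least $0.9\cdot0.4>e^{-4j}$. Hence some dataset has
$$
\mathcal G(R)>\frac{\varepsilon_*}2\ge\frac{\zeta\phi^2}{C(c+\bar t)\,\bar t^{\,2}}. \tag{9}
$$

*The noise term.* Let $s>0$. For a large absolute constant $C_1$, choose
$$
j=\lceil C_1\ell^2\rceil,\quad q=q'=j\bar t,\quad h=8qj,\quad\mu=\min\Big\{\frac\zeta{6h},\ \beta s^2\sqrt{\frac dc}\Big\}.
$$
The hypothesis on $\bar t$ ensures $h\le\beta^2d/8$.

First suppose that $h\le\beta^2c$. For each procedure in Lemma 4, form (8), run the protocol, and return $Bw$. If $C_1$ is large enough, this defines at most $e^j$ algorithms, each within the query limits of Lemma 3. Their probabilities of achieving (5) sum to at most $e^{-3j}$.

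On the other hand, for every $A_0\in\mathcal E$, one of these algorithms achieves (5) with probability at least $\frac12-\frac1{10}-\frac1{10}$. The sum is therefore at least $0.27$, a contradiction. Hence some dataset has
$$
\mathcal G(R)>\frac{\varepsilon_*}2\ge\frac{\phi^2}{C\ell^8\,\bar t^{\,2}}\min\Big\{\frac\zeta{\bar t},\ s^2\sqrt{\frac dc}\Big\}. \tag{10}
$$
If instead $h>\beta^2c$, then $c\le d/8$ and $c\le C\ell^4\bar t$. In this case (9) already gives the final bound in (10). Taking the larger of the applicable bounds proves (7). ∎

**Remark 3.** If $l_i/b_i=O(1/p_{\min})$ for all $i$, then $t$ and $\bar t$ differ by a factor $O(\ln2n)$. On their common range, Theorems 1 and 2 then agree up to logarithmic factors in two regimes:

- for every $\sigma\ge0$ when $c\le d/8$;
- for every larger $c$ at which the noise term is the larger part of $\delta$.

We do not claim optimality for smaller batches, where variance reduction [22] may help, or for $o>1$. If the server also uses each client's coded data separately, the proof gives (7) with $\sigma^2$ in place of $s^2$.

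### C. Privacy Analysis

DCFL releases the same coded features as SCFL and does not need the coded labels. Every privacy guarantee for those features therefore carries over. As in [4], such a guarantee concerns the coded data and does not cover the gradients sent during training.

Sun et al. measure privacy by mutual information differential privacy [23]. For data entries bounded by $1$, the budget stated in [4, Theorem 2] is at most $\frac12\log_2(1+c/\sigma^2)$. We use this formula only to express the noise level through a budget $\epsilon$.

**Remark 4 (Privacy-performance tradeoff).** Set $\sigma^2=c/(4^\epsilon-1)$. For $c<16d$,
$$
\delta=\frac\zeta c+\frac{n\sqrt{cd}}{4^\epsilon-1}.
$$
The two terms balance at $c_*=\big(\zeta(4^\epsilon-1)/(n\sqrt d)\big)^{2/3}$. If $1\le c_*\le d$, the choice $c=\lceil c_*\rceil$ gives
$$
\delta=\Theta\Big(\big(\zeta n^2d\big)^{1/3}(4^\epsilon-1)^{-2/3}\Big).
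$$
A tighter budget thus calls for fewer coded samples. By contrast, the term $s^2d/c=nd/(4^\epsilon-1)$ of sketch-based preconditioning does not decrease when $c$ is reduced.

## V. Comparison with Existing Methods

The following comparison is analytical, and we report no experiments. It concerns $c\le d/8$ and omits constants and logarithms.

| Method | Bound on the optimality gap |
|---|---|
| SCFL, as stated in [4] | $\sqrt{\phi^2\rho/R}+\phi^2\zeta/R$ |
| Adaptive CFL, as stated in [6] | $O(1/R)$, under strong convexity |
| CG without coded data | $\phi^2\zeta/t^3$ |
| Sketch-based preconditioning | $\phi^2(\zeta/c+s^2d/c)/t^2$ |
| DCFL (Theorem 1) | $\phi^2\min\{\zeta/t,\ \zeta/c+s^2\sqrt{d/c}\}/t^2$ |
| Lower bound (Theorem 2) | the same, with $\bar t$ in place of $t$ |

The fourth row is our translation of the guarantees in [9] to this model. The matrix $\tilde X$ is a Gaussian sketch of data with Gram matrix $\Sigma=H+s^2I$. For $\tilde X^\top\tilde X/c+\gamma I$ to be a guaranteed constant-factor approximation of $\Sigma+\gamma I$, those results require
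$$
c\gtrsim\operatorname{tr}\Sigma(\Sigma+\gamma I)^{-1}\ge\frac{ds^2}{s^2+\gamma}.
$$
This forces $\gamma\gtrsim s^2d/c$, while $\gamma\asymp\zeta/c+s^2d/c$ suffices. The accelerated rate is then $\gamma\phi^2/t^2$.

The gain can be polynomial in the dimension. For $c=\sqrt d$, $s^2=\zeta d^{-3/4}$ and $t=d^{1/4}$, the third and fourth rows are both of order $\zeta\phi^2d^{-3/4}$. DCFL attains $\zeta\phi^2/d$.

## VI. Conclusions

We proposed DCFL, which uses the noisy coded data of SCFL to remove the large curvature of the loss. The noise enters its convergence rate through $n\sigma^2\sqrt{d/c}$. In the regimes of Remark 3, no gradient protocol improves this rate by more than logarithmic factors. The constants and logarithms have not been optimized. The optimal rates for very small batches, for vector labels, and for clients that run local solvers remain open.

## Appendix

We use four standard facts. In the first two, $\Omega\in\mathbb R^{a\times b}$ is standard Gaussian and $u\ge0$.

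- **(F1)** With probability at least $1-2e^{-u^2/2}$, every unit vector $v$ satisfies $\big|\|\Omega v\|-\sqrt a\big|\le\sqrt b+u$ [24, Theorem II.13].
- **(F2)** For a fixed matrix $F$, $\|\Omega F\|\le\|F\|_F+(\sqrt a+u)\|F\|$ with probability at least $1-e^{-u^2/2}$ [25, Propositions 10.1 and 10.3].
- **(F3)** Let $N\ge h$. For at most $N$ independent centered Gaussian vectors $x_i\in\mathbb R^h$ with covariances at most $vI$, we have $\|\sum_i(x_ix_i^\top-\mathbb Ex_ix_i^\top)\|\le24v\sqrt{Nh}$ with probability at least $1-2e^{-h}$. This follows by applying [26, Lemma 1] with deviation parameter $4h$ on a $1/4$-net of size $9^h$.
- **(F4)** If two centered Gaussian laws on $\mathbb R^N$ have covariances within a factor $1\pm\eta$ in the semidefinite order, with $\eta\le1/2$, their total variation distance is at most $\eta\sqrt N$. This follows from Pinsker's inequality.

### A. Proof of Lemma 1

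Write $\tilde X=\sqrt c\,O\Sigma^{1/2}$, where $\Sigma=H+s^2I$ and $\sqrt c\,O\in\mathbb R^{c\times d}$ is standard Gaussian.

*Case $c<16d$.* Here $s^2\le\lambda/4$ and $\zeta/c\le\lambda/16$. Split $H=H_1+H_2$, where $H_1$ contains the eigenvalues larger than $\lambda$. Its rank is at most $c/16$. Apply (F1) and (F2) with $u=\sqrt c/4$. Except with probability $5e^{-c/32}\le C(\delta/\zeta)^3$,
$$
\tfrac12\|x\|\le\|Ox\|\le\tfrac32\|x\|\quad\text{for }x\in\operatorname{range}H_1, \tag{11}
$$
$$
\|OH_2O^\top\|\le\tfrac94\lambda,\qquad\Big\|OO^\top-\frac dcI\Big\|\le\frac52\sqrt{\frac dc}+\frac{25}{16}\le9\sqrt{\frac dc}. \tag{12}
$$
Since $K=OHO^\top+s^2(OO^\top-\frac dcI)$, (12) gives $\|K-OH_1O^\top\|\le3\lambda$.

For a unit vector $v$, put $\alpha=\|H_1O^\top v\|/\lambda$ and $\kappa=\|Kv\|/\lambda$. By (11),
$$
\tfrac12\alpha-3\le\kappa\le\tfrac32\alpha+3 .
$$
We also have $D=\Sigma^{1/2}O^\top/\lambda$, $H_1^2\preceq\Sigma H_1\preceq\frac54H_1^2$ and $\Sigma H_2\preceq\frac54\lambda H_2$. Consequently,
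$$
\|H_2^{1/2}D\|^2\le3,\qquad\alpha^2\le\|XDv\|^2\le\tfrac54\alpha^2+3. \tag{13}
$$
Combining these inequalities gives
$$
\|XDv\|^2+1\le10\kappa^2+100\le45\alpha^2+280\le280\big(\|XDv\|^2+1\big).
$$
Since $v^\top Pv=10\kappa^2+100$, this proves (a).

For (b), let $\Pi_1$ project onto $\operatorname{range}H_1$. By (11), the map $\Pi_1D$ is onto this range, and its nonzero singular values are at least $1/(2\sqrt\lambda)$. There is thus a vector $v$ with $\Pi_1(u+Dv)=0$ and $\|v\|\le2\sqrt\lambda\|u\|$. By (13),
$$
\|X(u+Dv)\|=\|H_2^{1/2}(u+Dv)\|\le(1+2\sqrt3)\sqrt\lambda\|u\| .
$$
Part (b) follows from $(1+2\sqrt3)^2+4\le24$.

*Case $c\ge16d$.* Let $\eta=\sqrt{d/c}\le1/4$. By (F1), except with probability $2e^{-d/2}\le2(\delta/\zeta)^3$,
$$
(1-2\eta)^2\Sigma\preceq\tilde X^\top\tilde X/c\preceq(1+2\eta)^2\Sigma .
$$
Therefore
$$
\tfrac14H-4\eta s^2I\preceq\tilde X^\top\tilde X/c-s^2I\preceq\tfrac94H+5\eta s^2I .
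$$
As $\eta s^2\le\lambda/16$, we get $H/\lambda+I\preceq P\preceq9(H/\lambda+I)$, which gives (a). For (b), take $v=-\sqrt\lambda\,u$. ∎

### B. Proof of Lemma 3

Let $\nu=h-j$. We reveal $A_0$ in steps. After $k$ steps, we hold orthonormal vectors $u_1,\dots,u_k$ spanning $\mathcal U\subset\mathbb R^\nu$, the rows $a_i=A_0^\top u_i$, and a subspace $\mathcal V\subset\mathbb R^h$ with $A_0\mathcal V\subset\mathcal U$. Conditionally on the past,
$$
A_0=\sum_{i\le k}u_ia_i^\top+\Pi_{\mathcal U^\perp}\Gamma\,\Pi_{\mathcal V^\perp}
$$
with $\Gamma$ standard Gaussian. By linearity, each request needs at most one of the following steps. Both preserve this representation, by the independence of orthogonal Gaussian components.

- *Left step at a unit vector $u\perp\mathcal U$.* Set $u_{k+1}=u$. The new row is standard Gaussian on $\mathcal V^\perp$.
- *Right step at a unit vector $v\perp\mathcal V$.* Write $\Pi_{\mathcal U^\perp}A_0v=\chi u_{k+1}$ with $\chi>0$, and add $v$ to $\mathcal V$. Then $u_{k+1}$ is uniform on the unit sphere of $\mathcal U^\perp$. The new row is $\chi v+\gamma$, where $\chi^2\sim\chi^2_{\nu-k}$ and $\gamma$ is standard Gaussian on the new $\mathcal V^\perp$. The variables $u_{k+1}$, $\chi$ and $\gamma$ are independent.

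One last right step puts the output $z$ in $\mathcal V$. Then $\|A_0z\|^2=\sum_i\langle a_i,z\rangle^2$, so (5) is an event $\mathcal S$ determined by the rows and $z$.

The algorithm can generate the vectors $u_i$ itself. It is therefore a strategy that chooses steps and receives only rows. Let $\mathbb P$ be the law of this interaction. Let $\mathbb P'$ be its law when each $\chi^2_{\nu-k}$ is replaced by $\chi^2_{\nu+2j-k}$.

Under $\mathbb P'$, the rows can be generated by applying the same steps to a standard Gaussian matrix $A'\in\mathbb R^{(h+j)\times h}$, using any new orthonormal vector at each left step. Thus $\sum_i\langle a_i,z\rangle^2=\|A'z\|^2$. The minimum of $\|A'x\|^2$ over $x_1=1$ is the squared distance of the first column from the span of the others, which has law $\chi^2_{j+1}$. The Chernoff bound $\Pr(\chi_j^2\le\eta j)\le(e\eta)^{j/2}$ then gives $\mathbb P'(\mathcal S)\le e^{-10j}$.

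Only right steps contribute to the likelihood ratio. At such a step, put $b=\nu-k\ge h/2$. The conditional second moment of its factor under $\mathbb P'$ is
$$
\frac{\Gamma(b/2+j)\,\Gamma(b/2-j)}{\Gamma(b/2)^2}\le\Big(1+\frac j{b/2-j}\Big)^j\le e^{8j^2/h},
$$
where $\Gamma(\cdot)$ is the gamma function. There are at most $q$ right steps, so $\mathbb E'(d\mathbb P/d\mathbb P')^2\le e^{2j}$. By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal S)\le e^{j}e^{-5j}$. ∎

### C. Proof of Lemma 4

By scaling $A$, $X_0$ and $Z$, we may assume $s=1$. Let $r=\min\{c,d\}$ and $\theta=\sqrt{d/r}\ge1$, so that $\mu\le\beta\theta$. Fix $A$ with $\|A\|^2\le\mu$, and put $M=A^\top A$.

We first define a joint law of $(B,Z)$ under which each matrix is essentially Gaussian given the other. We then sample it in reverse order, with $Z$ first.

*Step 1: the joint law.* Let $\Delta=BB^\top-I$ and $\mathcal B=\{B:\|\Delta\|\le1/(4\theta)\}$. For $B\in\mathcal B$, we have $\|A\Delta A^\top\|\le1/2$. Define
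$$
H_B=B^\top A^\top(I-A\Delta A^\top)^{-1}AB .
$$
This matrix is positive semidefinite, with rank at most $h$ and norm at most $3\mu$. Since $I-A\Delta A^\top+ABB^\top A^\top=I+AA^\top$, the Woodbury identity gives
$$
(I+H_B)^{-1}=I-B^\top M(I+M)^{-1}B. \tag{14}
$$
The right side is quadratic in $B$, which is the reason for this choice of $H_B$. Let $\mathbb Q$ be the law of $(B,Z)$ with density proportional to
$$
\mathbf 1_{\mathcal B}(B)\exp\Big(-\tfrac12\operatorname{tr}B^\top(dI+cM)B-\tfrac12\operatorname{tr}Z(I+H_B)^{-1}Z^\top\Big). \tag{15}
$$
It is well defined because $\mathcal B$ is compact and has nonempty interior. Given $B$, the rows of $Z$ are independent $\mathcal N(0,I+H_B)$ vectors.

*Step 2: typical values of $Z$.* Let $\mathcal Z$ be the set of rank-$r$ matrices $Z$ for which every nonzero eigenvalue $y$ of $Z^\top Z$ satisfies
$$
|y-c-d|\le8\sqrt{cd}.
$$
Given $B$, write $ZZ^\top=\Omega\Omega^\top+\Omega H_B\Omega^\top$ with $\Omega$ standard Gaussian, and apply (F1) and (F2) with $u=\sqrt r$. The nonzero singular values of $\Omega$ are then within $2\sqrt r$ of $\sqrt{\max\{c,d\}}$, and
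$$
\|\Omega H_B\Omega^\top\|\le3\mu\big(\sqrt h+\sqrt c+\sqrt r\big)^2\le27\mu c\le\sqrt{cd}.
$$
Weyl's inequality gives $\mathbb Q(Z\in\mathcal Z)\ge1-3e^{-r/2}$.

*Step 3: the law of $B$ given $Z$.* Fix $Z\in\mathcal Z$. Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $Z^\top Z$, with eigenvalues $y_i$ that are nonzero exactly for $i\le r$. By (14), the part of the exponent in (15) that depends on $B$ is
$$
-\tfrac12\sum_i(Bv_i)^\top\big(dI+cM-y_iM(I+M)^{-1}\big)(Bv_i).
$$
Define
$$
\omega_i(x)=\begin{cases}1+\dfrac{c+d-y_i}{d}\,x+\dfrac cd\,x^2,&i\le r,\\[2mm]1+\dfrac cd\,x,&i>r.\end{cases}
$$
The second case occurs only if $c<d$. Since $\mu\le\beta\sqrt{d/c}$,
$$
|\omega_i(x)-1|\le20\beta\qquad\text{for all complex }x\text{ with }|x|\le2\mu. \tag{16}
$$
Let $\gamma_Z$ be the law of $B$ under which the vectors $Bv_i$ are independent centered Gaussians with covariances
$$
\Sigma_i=\begin{cases}d^{-1}(I+M)\,\omega_i(M)^{-1},&i\le r,\\d^{-1}\omega_i(M)^{-1},&i>r.\end{cases}
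$$
These are the inverses of the matrices in the exponent. Hence the law of $B$ given $Z$ is exactly $\gamma_Z$ conditioned on $\mathcal B$.

This conditioning has little effect. By (16),
$$
\Big\|\sum_i\Sigma_i-I\Big\|\le\frac rd(3\mu+40\beta)\le\frac{43\beta}\theta .
$$
We have $\Sigma_i\preceq(4\theta/d)I$ for $i\le r$ and $\Sigma_i\preceq I/d$ for $i>r$. Apply (F3) to these two groups and use $h\le\beta^2r$. Except with probability $4e^{-h}$,
$$
\Big\|BB^\top-\sum_i\Sigma_i\Big\|\le\frac{96\theta\sqrt{rh}}d+24\sqrt{\frac hd}\le\frac{120\beta}\theta .
$$
Since $163\beta<1/4$, we conclude that $\gamma_Z(\mathcal B)\ge1-4e^{-h}$.

*Step 4: sampling $Z$.* Integrating out $B$ shows that the density of $Z$ on $\mathcal Z$ is proportional to
$$
\gamma_Z(\mathcal B)\exp\Big(-\tfrac12\|Z\|_F^2-\tfrac12\sum_{i\le r}\operatorname{tr}\ln\omega_i(M)\Big). \tag{17}
$$
By (16) and Cauchy's estimate, $\ln\omega_i(x)=\sum_{k\ge1}\alpha_{ik}(x/\mu)^k$ with $|\alpha_{ik}|\le2^{-k}$. These coefficients do not depend on $A$. The exponent in (17) thus depends on $A$ only through the numbers $m_k=\operatorname{tr}(M/\mu)^k\in[0,h]$.

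Let $L=\lceil C_2\ell\rceil$ for a large absolute constant $C_2$. Round $m_1,\dots,m_L$ down to multiples of $1/(10^3d)$ and drop the later terms. This changes the exponent by at most
$$
\frac r2\Big(\frac1{10^3d}+h2^{-L}\Big)\le10^{-3}.
$$
There are at most $(10^3hd+1)^L\le e^{C\ell^2}$ rounded sequences, and our list has one procedure for each. That procedure samples $Z\in\mathcal Z$ from (17), using the rounded exponent and omitting $\gamma_Z(\mathcal B)$. This needs no access to $A$. For the sequence belonging to $A$, Steps 2 and 3 show that the resulting law is within total variation distance $1/100$ of the law of $Z$ under $\mathbb Q$.

*Step 5: defining $B$.* Let $\varrho_i$ be the Taylor polynomial of $\omega_i^{-1/2}$ of degree $L$. By (16), its relative error on $[0,\mu]$ is at most $C2^{-L}$. Draw independent standard Gaussian vectors $g_i$ and $g_i'$, and define
$$
Bv_i=d^{-1/2}\varrho_i(M)\big(g_i+\mathbf 1\{i\le r\}A^\top g_i'\big).
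$$
The covariance of this vector is within a factor $1\pm C2^{-L}$ of $\Sigma_i$. By (F4) and Step 3, the law of $B$ given $Z$ is within distance $C\sqrt{hd}\,2^{-L}+4e^{-h}$ of its law under $\mathbb Q$.

Collecting powers of $M$ gives
$$
B=\sum_{k=0}^LM^k\big(F_k+A^\top F_k'\big),
$$
where $F_k$ and $F_k'$ are determined by $Z$ and the Gaussian vectors. These matrices form the seed. A product with $B$ costs $O(L)$ products with $A$ and $A^\top$, by Horner's rule. The same holds for $B^\top z$, which needs only the vectors $M^kz$ and $AM^kz$.

*Step 6: defining $X_0$.* Let $\varrho$ be the Taylor polynomial of $(1-x)^{-1/2}$ of degree $L$. Its error on $[-1/2,1/2]$ is at most $2^{-L}$. Set
$$
\Psi=\varrho(A\Delta A^\top),\qquad X_0=\Psi AB .
$$
A product with $X_0$ or $X_0^\top$ costs $O(L^2)$ products with $A$ and $A^\top$. The formulas for $B$ and $X_0$ are polynomials in $A$, so they are defined for every $A$. This proves (a).

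For $B\in\mathcal B$, condition (6) holds, and $I+X_0^\top X_0$ is within a factor $1\pm C2^{-L}$ of $I+H_B$. Keep the law of $B$ under $\mathbb Q$, but give the rows of $Z$ the covariance $I+X_0^\top X_0$. The result is an ideal triple. By (F4), this change has total variation distance at most $C\sqrt{cd}\,2^{-L}$. For large $C_2$, the errors in Steps 4–6 sum to less than $1/10$. This proves (b). ∎

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] S. Dhakal, S. Prakash, Y. Yona, S. Talwar, and N. Himayat, "Coded federated learning," arXiv:2002.09574.

[3] S. Prakash et al., "Coded computing for low-latency federated learning over wireless edge networks," arXiv:2011.06223.

[4] Y. Sun, J. Shao, S. Li, Y. Mao, and J. Zhang, "Stochastic coded federated learning with convergence and privacy guarantees," *IEEE ISIT*, 2022, arXiv:2201.10092.

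[5] Y. Sun, J. Shao, Y. Mao, S. Li, and J. Zhang, "Stochastic coded federated learning: Theoretical analysis and incentive mechanism design," arXiv:2211.04132.

[6] C. Li, M. Xiao, and M. Skoglund, "Adaptive coded federated learning: Privacy preservation and straggler mitigation," arXiv:2403.14905.

[7] R. Schlegel, S. Kumar, E. Rosnes, and A. Graell i Amat, "CodedPaddedFL and CodedSecAgg: Straggler mitigation and secure aggregation in federated learning," arXiv:2112.08909.

[8] M. Pilanci and M. J. Wainwright, "Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares," *J. Mach. Learn. Res.*, 2016.

[9] J. Lacotte and M. Pilanci, "Fast convex quadratic optimization solvers with adaptive sketching-based preconditioners," arXiv:2104.14101.

[10] O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, and A. C. Wilson, "Near-optimal private linear regression via iterative Hessian mixing," arXiv:2601.07545.

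[11] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

[12] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

[13] M. Dereziński, M. W. Mahoney, R. A. Meyer, and C. Musco, "From smoothed analysis to backward error: The power of adaptive perturbations," arXiv:2611.18545.

[14] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, 2005.

[15] D. Paul, "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model," *Statist. Sinica*, 2007.

[16] K. Yata and M. Aoshima, "Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations," *J. Multivariate Anal.*, 2012.

[17] R. A. Nicolaides, "Deflation of conjugate gradients with applications to boundary value problems," *SIAM J. Numer. Anal.*, 1987.

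[18] G. H. Golub and V. Pereyra, "The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate," *SIAM J. Numer. Anal.*, 1973.

[19] M. Dereziński, C. Musco, and J. Yang, "Faster linear systems and matrix norm approximation via multi-level sketched preconditioning," *SODA*, 2025.

[20] O. Axelsson and G. Lindskog, "On the rate of convergence of the preconditioned conjugate gradient method," *Numer. Math.*, 1986.

[21] W. Swartworth and D. P. Woodruff, "Optimal eigenvalue approximation via sketching," arXiv:2304.09281.

[22] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *STOC*, 2017.

[23] P. Cuff and L. Yu, "Differential privacy as a mutual information constraint," *ACM CCS*, 2016.

[24] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

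[25] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, 2011.

[26] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.
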